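# The Optimal High-SNR Cost of Wireless Networked Control over Fast Fading without Actuator CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller drives several unstable scalar plants with Gaussian disturbances over independent fast-fading channels, under one average power budget. The actuators have no channel-state information (CSI), and the controller knows at most the signs of the current gains. Liu, Popovski, Li and Vucetic found the best linear coding-free design for Gaussian fading. Its cost has a floor above the disturbance variance, and it fails if the signs are unknown or a plant pole exceeds about 1.66 in magnitude. We determine the high-SNR optimum over all causal policies, for arbitrary unstable poles. With Gaussian fading and known signs, a plant with pole $A$ and disturbance variance $\sigma_w^2$ has optimal excess cost asymptotic to $\frac{3\sqrt3\pi^3}{4}A^2\sigma_w^2/\ln^2\mathsf{SNR}$. Without the signs, the constant is four times larger. The result extends to all symmetric i.i.d. fading with finite moments whose log-magnitude has a positive log-concave density. Analog companding, a rarely used overflow rule and an equal power split attain the asymptote. The converse rests on a sharp mean-square error bound for arbitrary scalar encoders in log-concave noise.

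**Index Terms.** Wireless networked control, coding-free transmission, noncoherent fading, companding, power allocation.

## I. Introduction

### A. Motivation

A remote controller can avoid coding delay by sending each command as one analog symbol. Liu, Popovski, Li and Vucetic [1] optimized such a coding-free system when the controller and the actuators apply linear maps and several plants share a power budget.

For a constant channel gain, linear maps are already optimal for a scalar plant [2], [3]. Fast fading is different. Suppose that the gain is Gaussian and the controller knows its sign. By Theorems 3 and 4 of [1], the best linear cost of a plant at received signal-to-noise ratio (SNR) $\Gamma$, when finite, is

$$
J_{\rm lin}=\frac{\sigma_w^2}{1-A^2\frac{1+\eta\Gamma}{1+\Gamma}}>\frac{\sigma_w^2}{1-\eta A^2},\qquad \eta=1-\frac2\pi. \tag{1}
$$

No amount of power brings this cost to the ideal value $\sigma_w^2$. Linear maps cannot stabilize the plant at all if $\eta A^2\ge1$ or if the sign is unknown [1]. This raises the question: *what is the least cost of any causal policy in fast fading, and can analog transmission attain it?* We answer it at high SNR.

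### B. Related Work

*Control over noisy channels.* Xu, Xie and Xiao [4] studied stabilization with causal codes when the decoder knows the fading. Ranade and Sahai [5] studied unknown multiplicative actuation noise. Ding, Peres, Ranade and Zhai [6] showed that nonlinear control can beat linear control under multiplicative observation noise. For Gaussian channels without fading, nonlinear analog maps were used in [7], and linear codes for vector plants were studied in [8], [9].

The closest converse for the cost is the rate–cost bound [3], [10]. Combined with the double-logarithmic capacity of noncoherent fading [11], it gives a lower bound of order $1/\ln^2\Gamma$ on the excess cost. We know of no earlier policy that attains this order in the present model. Our result also shows that the constant in that bound is too small.

*Analog mappings.* Companding and the cube-root rule come from quantization theory [12], [13]. Logarithmic input scales are standard for noncoherent channels [11]. Our overflow header is a form of zooming [14]. Akyol, Viswanatha, Rose and Ramstad [15] derived necessary conditions for optimal zero-delay maps and optimized such maps numerically. We need a bound that holds for every encoder.

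Our proof borrows two further ideas. One is the three-sample description of Spearman's correlation [16]. The ordering property that we deduce from it is, to our recollection, known for finite tables in grade correspondence analysis [17]; see also [18]. The other is that the local minima of a cubic polynomial form a convex set [19]. We prove the versions that we use.

### C. Contributions

We consider scalar plants with Gaussian disturbances and the fading laws of Assumption 1 below, which include the Gaussian law of [1].

- We prove a mean-square error bound for every scalar encoder over an amplitude-limited channel with bounded log-concave noise. Its constant is the noise variance, which is best possible.
- We find the leading term of the optimal excess cost at high SNR over all causal policies, for every unstable pole, with or without the channel signs.
- We attain this term with two-symbol frames and no feedback link. With known signs and $\eta A^2<1$, which is the whole range of poles covered by (1), memoryless time-invariant maps suffice.
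- We solve the multi-plant problem to the same precision. An equal power split is asymptotically optimal whenever all received SNRs tend to infinity.

Section II gives the model, and Section III proves the additive-noise bound. Sections IV and V treat one plant and several plants. Section VI evaluates the formulas, and Section VII concludes.

## II. System Model

### A. Plants and Wireless Channels

For $i=1,\dots,M$, the plant state and the signal received by actuator $i$ are the real variables

$$
x_i(t+1)=A_ix_i(t)+u_i(t)+w_i(t),\qquad r_i(t)=H_i(t)v_i(t)+z_i(t).
$$

Here $|A_i|>1$, $w_i(t)\sim\mathcal N(0,\sigma_{w,i}^2)$ and $z_i(t)\sim\mathcal N(0,\sigma_z^2)$, with positive variances. The initial states have finite second moments. All initial states, disturbances, gains and noises are independent, and each $H_i(t)$ is identically distributed over time.

**Assumption 1.** Each $H_i$ is symmetric about zero and has finite moments of all orders. The density of $\ln|H_i|$ is positive and log-concave on $\mathbb R$.

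Write

$$
\sigma_{h,i}^2=\mathsf E[H_i^2],\qquad \nu_i=\operatorname{Var}(\ln|H_i|),\qquad \eta_i=1-\frac{(\mathsf E|H_i|)^2}{\sigma_{h,i}^2}.
$$

For standard Gaussian $H$, the density of $\ln|H|$ is $\sqrt{2/\pi}\exp(n-e^{2n}/2)$, with $\nu=\pi^2/8$ and $\eta=1-2/\pi$. Rayleigh, Nakagami, Weibull and lognormal magnitudes with an independent fair sign also satisfy the assumption.

### B. Control Policies

A *causal policy* may choose $v_i(t)$ using all states up to time $t$, all gains and channel outputs up to time $t-1$, and an independent shared random seed. Actuator $i$ chooses $u_i(t)$ from $r_i(0),\dots,r_i(t)$ and the seed.

We index the two CSI cases of [1] by $k$:

- **No CSI ($k=1$):** nothing more is known.
- **Partial CSI ($k=2$):** the controller also knows the signs of the current gains.

Our constructions use neither the seed nor past gains or outputs at the controller.

### C. Performance Metric

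With power limit $\mathsf P_0$, the problem is

$$
\begin{aligned}
(\mathrm P)\qquad J^\star_{\rm ave}=\inf\ &\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^M\mathsf E[x_i^2(t)]\\
\text{s.t. }&\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^M\mathsf E[v_i^2(t)]\le\mathsf P_0,
\end{aligned}
$$

where the infimum is over causal policies. Set $\Gamma_i=\sigma_{h,i}^2\mathsf P_0/\sigma_z^2$. The *excess cost* is the cost minus $\sum_i\sigma_{w,i}^2$.

## III. Log-Concave Additive Noise: A Sharp Bound

Taking logarithms turns fading into additive noise, so we study that case first.

Let $N$ have a density $f$ that is positive and log-concave on $(-b,b)$ and zero elsewhere. Let $(X,S)$ be independent of $N$. Suppose that $X$ has density at most $1/R$ and that $S\in[b,\ell-b]$. We bound the error in estimating $X$ from $Y=S+N$.

The distribution function of $X$ is $1/R$-Lipschitz and maps $X$ to a uniform variable $U$ on $[0,1]$. Hence every decoder $g$ satisfies

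$$
\mathsf E[(X-g(Y))^2]\ge R^2\operatorname{mmse}(U|Y),
$$

where mmse denotes the minimum mean-square error. Rescale $S$ and $N$ so that $\ell=1$. We show in three steps that

$$
\operatorname{mmse}(U|Y)\ge\operatorname{Var}(N). \tag{2}
$$

We use the following consequence of log-concavity:

$$
f(y-s)f(y'-s')\ge f(y-s')f(y'-s)\qquad(y\le y',\ s\le s'). \tag{3}
$$

### A. Reduction to Monotone Encoders

Using extra independent randomness to break ties, write $S=\phi(U^*)$. Here $U^*$ is uniform on $[0,1]$ and $\phi$ is the nondecreasing quantile function of $S$.

Let $Z=(U,U^*,S)$ have law $\mu$, and let $Z'$ be a conditionally independent copy of $Z$ given $Y$. With respect to $\mu\otimes\mu$, the pair $(Z,Z')$ has density

$$
W(s,s')=\int_{\{p_Y>0\}}\frac{f(y-s)f(y-s')}{p_Y(y)}\,dy,
$$

where $p_Y$ is the density of $Y$. This function is finite almost everywhere. By (3) and the Cauchy–Binet formula,

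$$
W(s_1,s_1')W(s_2,s_2')\ge W(s_1,s_2')W(s_2,s_1')\qquad(s_1\le s_2,\ s_1'\le s_2'). \tag{4}
$$

Draw three independent copies $(Z_a,Z_a')$. Call a pair $\{a,c\}$ *discordant* if $(U_a-U_c)(U_a'-U_c')<0$. Count the triples $(a,c,d)$ of distinct indices with $U_c<U_a$ and $U_d'<U_a'$.

The expected count is $6\mathsf E[UU']$. Inspection of the six rank patterns shows that the count is 2 when at most one pair is discordant, and 1 otherwise. Therefore

$$
\operatorname{mmse}(U|Y)=\tfrac13-\mathsf E[UU']=\tfrac16\Pr(\text{at least two discordant pairs}).
$$

Symmetrizing over the labels of the primed points gives

$$
\operatorname{mmse}(U|Y)=\frac1{36}\int\sum_{\omega\in\mathcal B}\prod_{a=1}^3W(s_a,s'_{\omega(a)})\,d\mu^{\otimes6}. \tag{5}
$$

Here $\mathcal B$ consists of the matchings with at least two discordant pairs. It depends on the six points, but almost surely contains exactly three of the six matchings. The same formula holds for $U^*$, with discordance measured in $U^*$.

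Label both triples in increasing order of $U^*$, so that their $S$-values are nondecreasing. By (4), exchanging two entries of a permutation that are in increasing order cannot increase its product in (5). Such exchanges lead

- from $123$ to $132$ and $213$;
- from each of $132$ and $213$ to both $231$ and $312$;
- from $231$ to $321$.

Thus the set $\mathcal B=\{231,312,321\}$ for $U^*$ selects the three smallest products. It follows that

$$
\operatorname{mmse}(U|Y)\ge\operatorname{mmse}(U^*|Y). \tag{6}
$$

### B. A Cubic Form of the Error

Let $\mathcal M$ be the set of nondecreasing functions $F$ on $\mathbb R$ with $F(s+1)=F(s)+1$. We identify functions that agree almost everywhere. This set is closed under generalized inversion.

Write $\{f>\tau\}=(\alpha_\tau,\beta_\tau)$. For any measurable $F$ and $G$ that differ from the identity by bounded 1-periodic functions, define

$$
\mathcal C(F,G)=\frac13\int_0^{\sup f}\!\!\int_0^1\Big[(G(y)-F(y-\beta_\tau))^3-(G(y)-F(y-\alpha_\tau))^3\Big]dy\,d\tau. \tag{7}
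$$

One third of the bracket is the integral of $(x-G(y))^2$ from $F(y-\beta_\tau)$ to $F(y-\alpha_\tau)$. Hence, if $F\in\mathcal M$,

$$
\mathcal C(F,G)=\int_0^1\!\int_{\mathbb R}(x-G(y))^2f(y-F^{-1}(x))\,dx\,dy. \tag{8}
$$

Each cube in (7) is periodic in $y$. Substitute $y=s+\beta_\tau$ in the first and $y=s+\alpha_\tau$ in the second. If $G\in\mathcal M$, this gives

$$
\mathcal C(F,G)=\int_0^1\!\int_{\mathbb R}(x-F(s))^2f(G^{-1}(x)-s)\,dx\,ds. \tag{9}
$$

We claim that *for fixed $F\in\mathcal M$, some unrestricted minimizer $G$ of (8) lies in $\mathcal M$.*

The weight $q_y(x)=f(y-F^{-1}(x))$ vanishes outside $[F((y-b)+),F((y+b)-)]$ and is positive in its interior. Take $G(y)$ to be the mean of this weight. If the interval is a single point, take that point. This choice minimizes (8), and $G(y+1)=G(y)+1$.

For $y<y'$, inequality (3) gives

$$
\iint(x'-x)\,q_y(x)\,q_{y'}(x')\,dx\,dx'\ge0.
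$$

So $G(y)\le G(y')$ when both weights have positive mass. If either interval is a point, the same conclusion holds because both endpoints are nondecreasing in $y$. This proves the claim. By (9) and reflection of $f$, it also holds with the roles of $F$ and $G$ exchanged.

Now extend $\phi$ from $[0,1)$ to an element of $\mathcal M$, and take $F=\phi^{-1}$. Since $S\in[b,1-b]$, only $x\in[0,1)$ contributes to (8). Therefore

$$
\operatorname{mmse}(U^*|Y)\ge\inf_{\mathcal M\times\mathcal M}\mathcal C. \tag{10}
$$

### C. Minimizing the Cubic

Adding the same constant to $F$ and $G$ does not change $\mathcal C$. We may thus assume $F(0)=0$ and use the minimizing $G$ above. Since $b\le1/2$, the infimum in (10) is unchanged if we restrict to

$$
\mathcal K=\{(F,G)\in\mathcal M^2:\ |F(s)-s|\le1,\ |G(s)-s|\le2\text{ for all }s\}.
$$

This set is convex. It is compact in $L^2(0,1)^2$ by Helly's theorem, and $\mathcal C$ is continuous on it. The set $\mathcal K_0$ of minimizers is therefore nonempty and compact.

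At a point of $\mathcal K_0$, the claim shows that each coordinate is an *unrestricted* minimizer given the other. Hence the derivative of $\mathcal C$ vanishes there in every bounded periodic direction.

On a segment joining two points of $\mathcal K_0$, formula (7) is a polynomial of degree at most three. It has equal values and zero derivatives at the two ends, so it is constant. Thus $\mathcal K_0$ is convex.

Consequently, $\mathcal K_0$ has a unique point closest in $L^2$ to the pair of identity maps. The shifts

$$
(F,G)\mapsto(F(\cdot+h)-h,\ G(\cdot+h)-h)
$$

preserve both $\mathcal K_0$ and that distance. They all fix the closest point, which therefore has the form $F(s)=s+c_1$, $G(y)=y+c_2$. By (8), its value is $\mathsf E[(N+c_2-c_1)^2]\ge\operatorname{Var}(N)$.

Together with (6) and (10), this proves (2). Undoing the scaling gives the following result.

**Proposition 1.** *Let $N$ have a density that is positive and log-concave on $(-b,b)$ and zero elsewhere. Let $(X,S)$ be independent of $N$, where $X$ has density at most $1/R$ and $S$ lies in an interval of length $\ell-2b$. Then every measurable $g$ satisfies*

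$$
\mathsf E\big[(X-g(S+N))^2\big]\ge\operatorname{Var}(N)\,\frac{R^2}{\ell^2}.
$$

**Remark 1.** For uniform $X$, linear maps give $\operatorname{Var}(N)R^2/(\ell-2b)^2$. The constant therefore cannot be increased. The bound covers randomized, discontinuous and nonmonotone encoders.

## IV. Single-Plant Case: Analysis and Optimization

We omit the plant index and rescale so that $\sigma_w=\sigma_z=\sigma_h=1$. The power limit becomes $\Gamma$. Put

$$
L=\tfrac12\ln\Gamma,\qquad \kappa=\frac{6\sqrt3\,\pi\nu}{k^2}.
$$

We show that $J^\star_{\rm ave}=1+(1+o(1))A^2\kappa/L^2$ as $L\to\infty$. Implied constants may depend on $A$ and the fading law. We set $\operatorname{sgn}(0)=1$.

### A. Lower Bound for One Channel Use

Let $w$ have the standard normal density $p$. Let $D(P)$ be the infimum of $\mathsf E[(w-g(Hv+z))^2]$ over decoders $g$ and inputs with $\mathsf E[v^2]\le P$. The input is a function of $w$, and also of $\operatorname{sgn}H$ if $k=2$. We prove

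$$
\liminf_{L\to\infty}L^2D(e^{2L})\ge\kappa. \tag{11}
$$

It suffices to consider a sequence of schemes with $L\to\infty$ and error $d=O(L^{-2})$.

**1) Remove the fading sign.** For $k=2$, absorb $\operatorname{sgn}H$ into $v$. For $k=1$, the sign $\operatorname{sgn}(H)\operatorname{sgn}(v)$ is independent of $(w,|H|,z)$. Condition on its better value and multiply the output by that value.

In either case we may assume $r=|H|v+z$, with $(w,v)$ independent of $(|H|,z)$. When $k=1$, we also have $v\ge0$.

**2) Remove extreme amplitudes.** Let $q=\Pr(|v|\le1)$. For $|v|\le1$, the output density is at least a fixed $c_0>0$ on $[-1,1]$. A measure of mass $q$ and density at most one has second moment at least $q^3/12$ about any point. Hence $d\ge c_0q^3/6$, so $q\to0$.

Also, $\Pr(|v|>Le^L)\le L^{-2}$. With $L'=L+\ln L$, the event

$$
\mathcal E=\{0<\ln|v|\le L'\}
$$

thus has probability $1-o(1)$.

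Now fix a value of $z$ at which the conditional error is at most $d$. On $\mathcal E$, the decoder becomes a function of $\varsigma=\operatorname{sgn}v$ and $S+N$, where $S=\ln|v|$ and $N=\ln|H|$. We view $(\varsigma,S)$ as a point on one of $k$ lines. Let $f$ be the density of $N$.

**3) Separate the source intervals.** Fix $b>0$ and finitely many disjoint compact intervals $I_j$, with mutual distances at least $\delta>0$. Put $p_j=\min_{I_j}p$.

Let $\mu_j$ be the law of $(w,\varsigma,S)$, restricted to $\mathcal E\cap\{w\in I_j\}$ and weighted by $1/p(w)$. Its first marginal has density at most one, and its mass is $|I_j|-o(1)$. Moreover,

$$
d\ge\sum_jp_j\int\mathsf E_N\big[(x-g(\varsigma,s+N))^2\big]\,d\mu_j(x,\varsigma,s). \tag{12}
$$

Cover $(0,L']$ on each line by $\lceil L'\rceil$ unit cells. Delete from $\mu_j$ every cell in which it has mass below $L^{-3/2}$. The deleted mass is $O(L^{-1/2})$.

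Suppose that surviving cells of $\mu_j$ and $\mu_{j'}$, with $j\ne j'$, lie on one line within distance $2b$. For $y$ in the first cell and $s$ in either cell,

$$
f(y-s)\ge f_0:=\min_{|n|\le2b+2}f(n)>0.
$$

The value $g(\varsigma,y)$ is at distance at least $\delta/2$ from one of $I_j$ and $I_{j'}$. Integrating over $y$ in (12) gives

$$
d\ge\tfrac14\min(p_j,p_{j'})f_0\delta^2L^{-3/2}.
$$

This contradicts $d=O(L^{-2})$. For large $L$, there are therefore no such cells.

**4) Apply Proposition 1.** Close every surviving cell and enlarge it by $b$ on each side. By step 3, each connected component $O$ of the union belongs to a single index $j(O)$. Let $\ell_O$ be its length and $R_O$ its surviving mass. Then $\sum_O\ell_O\le k(L'+1+2b)$.

Let $f_b$ be the density of $N$ conditioned on $|N|<b$, and let $\nu_b$ be its variance. We have $f\ge\theta_bf_b$, where $\theta_b=\Pr(|N|<b)$. Apply Proposition 1 to the normalized measure on each component, and then use Hölder's inequality:

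$$
d\ge\theta_b\nu_b\sum_O\frac{p_{j(O)}R_O^3}{\ell_O^2}
\ge\theta_b\nu_b\,\frac{\big(\sum_jp_j^{1/3}|I_j|-o(1)\big)^3}{k^2(L'+1+2b)^2}.
$$

Multiply by $L^2$ and let $L\to\infty$. Then let $b\to\infty$, and choose the intervals so that the sum approaches $\int p^{1/3}$. Since $(\int p^{1/3})^3=6\sqrt3\,\pi$, we obtain (11).

### B. Lower Bound for Causal Policies

Fix a feasible policy and $t\ge1$. Let $\mathcal G$ contain the seed, the initial state, and all disturbances, gains and noises up to time $t-1$, except $w(t-1)$.

Given $\mathcal G$, the past outputs and $x(t)-w(t-1)$ are constants. The input $v(t)$ is a function of $w(t-1)$ and, if $k=2$, of the current sign. The action $u(t)$ is a function of $r(t)$. Consequently,

$$
\mathsf E[x^2(t+1)\mid\mathcal G]\ge1+A^2D\big(\mathsf E[v^2(t)\mid\mathcal G]\big).
$$

Since $D$ is nonincreasing, Markov's inequality gives

$$
\mathsf E[x^2(t+1)]\ge1+A^2D(L\Gamma)\left(1-\frac{\mathsf E[v^2(t)]}{L\Gamma}\right).
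$$

Average over $t$, and apply the power constraint and (11):

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[x^2(t)]\ge1+(1-o(1))\frac{A^2\kappa}{L^2}. \tag{13}
$$

The $o(1)$ term does not depend on the policy.

### C. Controller and Actuator Maps

For large $L$, set

$$
\rho=\ln L,\qquad B=\sqrt L,\qquad \Lambda=L-2\sqrt L,\qquad V=e^{L-\sqrt L}.
$$

Define the compressor

$$
c(x)=\int_0^x\lambda(s)\,ds,\qquad \lambda(x)=\Big(1-\frac1\rho\Big)\frac{e^{-x^2/6}}{\sqrt{6\pi}}+\frac1{2\rho^2}.
$$

It satisfies $|c(x)|\le1/2$ for $|x|\le\rho$. The controller map first clips its argument to $[-\rho,\rho]$ and then outputs

$$
\mathsf K(x)=\begin{cases}
\exp\big(\sqrt L+\Lambda(c(x)+\tfrac12)\big),&k=1,\\[2pt]
\operatorname{sgn}(H)\operatorname{sgn}(x)\exp\big(\sqrt L+2\Lambda|c(x)|\big),&k=2.
\end{cases}
$$

Thus $e^{\sqrt L}\le|\mathsf K(x)|\le V$. The actuator computes

$$
y=\frac{\ln|r|-\mathsf E\ln|H|-\sqrt L}{\Lambda},\qquad
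\hat c=\begin{cases}y-\frac12,&k=1,\\[2pt] \frac12\operatorname{sgn}(r)\max(y,0),&k=2.\end{cases}
$$

Its estimate $\mathsf G(r)$ is $c^{-1}(\hat c)$, clipped to $[-\rho,\rho]$.

Call a quantity *negligible* if it is $O(L^{-n})$ for every $n$. A log-concave density has exponentially bounded tails. Hence $\ln|H|$ has all moments, and for some $a\in(0,1]$,

$$
\Pr(|H|\le s)=O(s^a)\quad\text{uniformly in }s>0. \tag{14}
$$

Let $|x|\le\rho$ and $r=H\mathsf K(x)+z$. By (14), the event $|z|>|H\mathsf K(x)|/L$ has negligible probability, and the error on it is at most $2\rho$. Off this event,

$$
|\hat c-c(x)|\le\Delta:=\frac{\big|\ln|H|-\mathsf E\ln|H|\big|+2/L}{k\Lambda}.
$$

Since $(c^{-1})''=O(\rho^6)$, Taylor's formula gives $|\mathsf G(r)-x|\le\Delta/\lambda(x)+O(\rho^6)\Delta^2$. Put $\psi=\lambda^{-2}$. Uniformly for $|x|\le\rho$, we obtain

$$
\mathsf E[(\mathsf G(r)-x)^2]\le(1+o(1))\frac{\nu\,\psi(x)}{k^2L^2}, \tag{15}
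$$

and $\Pr(|A|\,|\mathsf G(r)-x|>1)$ is negligible. Directly from the definition of $\lambda$,

$$
1\le\psi\le4\rho^4,\qquad \sup|\psi'|=O(\rho^6),\qquad \mathsf E[\psi(w)]\le\frac{6\sqrt3\,\pi}{(1-1/\rho)^2}. \tag{16}
$$

### D. Control Protocols

An unstable plant also needs a rule for states outside $[-\rho,\rho]$. We give two protocols, each operating in frames. Write $e(t)=Ax(t)+u(t)$, so that $x(t+1)=e(t)+w(t)$.

For large $L$, we verify three properties, uniformly in the state $x$ at the start of a frame.

- **(a)** If $|x|\le\rho$, then outside an event of negligible probability, every slot has $|x(t)|\le\rho$, $v(t)=\mathsf K(x(t))$, $u(t)=-A\mathsf G(r(t))$ and $|e(t)|\le1$. Also, $\mathsf E[e^4(t)\mid x]$ is bounded by a fixed power of $L$.
- **(b)** If $|x|>\rho$, then $\mathsf E[e^2(t)\mid x]=O(x^2)$ in every slot. In the last slot it is at most $\zeta x^2$, for a fixed $\zeta<1$.
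- **(c)** Every slot has $v^2(t)\le V^2\big(1+B^2x^2\mathbf 1\{|x|>\rho\}\big)$.

Put $Q=1+|H|+|z|$ for the first slot of the frame. All moments of $Q$ are finite, so $\Pr(Q\ge\sqrt B)$ is negligible. By (14), the *deep-fade event*

$$
\mathcal F=\{|H|\le2/\sqrt B\}\cup\{|z|\ge V\}
$$

has probability $O(L^{-a/4})$.

**1) Memoryless protocol, for $k=2$ and $\eta A^2<1$.** Frames have one slot. Large states are handled by a linear rule of the kind used in [1]:

$$
v=\begin{cases}\mathsf K(x),&|x|\le\rho,\\ \operatorname{sgn}(H)VBx,&|x|>\rho,\end{cases}
\qquad
u=\begin{cases}-A\mathsf G(r),&|r|<V\sqrt B,\\ -A\,\mathsf E|H|\,r/(VB),&|r|\ge V\sqrt B.\end{cases}
$$

Property (c) is immediate. If $|x|\le\rho$, the second actuator branch requires $Q\ge\sqrt B$, and $|e|\le|A|(2\rho+Q)$ always holds. With Section IV-C, this proves (a).

If $|x|>\rho$, the first actuator branch can occur only on $\mathcal F$, and it gives $|e|\le2|Ax|$. Since $\mathsf E[(1-|H|\,\mathsf E|H|)^2]=\eta$,

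$$
\mathsf E[e^2\mid x]\le A^2(\eta x^2+1)+4A^2x^2\Pr(\mathcal F)\le(\eta A^2+o(1))x^2.
$$

This proves (b).

**2) Two-slot protocol, for either $k$ and every $|A|>1$.** Set $j=0$ if $|x|\le\rho$, and $j=\lceil\log_B|x|\rceil\ge1$ otherwise.

- *First slot.* The controller sends $\mathsf K(x)$ if $j=0$, and the header $VB^j$ otherwise. The actuator finds the least integer $\hat\jmath\ge0$ with $|r|<VB^{\hat\jmath+1/2}$. It applies $-A\mathsf G(r)$ if $\hat\jmath=0$, and zero otherwise.
- *Second slot.* With new state $x'$, the controller sends $\mathsf K(B^{-j}x')$. The actuator receives $r'$ and applies $-AB^{\hat\jmath}\mathsf G(r')$.

For $j\ge1$ we have $B^{j-1}<|x|\le B^j$, which gives (c).

Since $|r|\le VB^jQ$, we have $B^{\hat\jmath}\le B^{j+1/2}Q$. For the same reason, $\hat\jmath>j$ requires $Q\ge\sqrt B$. Let $e_1,e_2$ be the two values of $e(t)$, and let $w$ be the disturbance between the slots. Then

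$$
|e_1|\le|A|(|x|+\rho),\qquad |e_2|\le|A|\big(|e_1|+|w|+\rho B^{\hat\jmath}\big). \tag{17}
$$

Suppose $|x|\le\rho$. Outside an event of negligible probability, we successively have $\hat\jmath=0$, $|e_1|\le1$, $|w|\le\rho-1$ and $|e_2|\le1$. The moment bound follows from (17). This proves (a).

Suppose $|x|>\rho$. Then $|e_1|\le2|Ax|$. Split $\mathsf E[e_2^2\mid x]$ into three parts.

- On $\{\hat\jmath=j,\ |w|\le\rho-|A|\}$, we have $x'=Ax+w$ and $|B^{-j}x'|\le\rho$. By (15) and (16), this part is $O(B^{2j}\rho^4/L^2)=O(\rho^4/L)\,x^2$.
- The event $\hat\jmath<j$ lies in $\mathcal F$, which is independent of $w$. On it, $B^{\hat\jmath}\le|x|$. By (17), this part is $O(\rho^2L^{-a/4})\,x^2$.
- The remaining event has negligible probability, and $|e_2|\le|Ax|(2|A|+|w|+\rho B^{3/2}Q)$. By Cauchy–Schwarz, this part is a negligible multiple of $x^2$.

The sum is $o(1)\,x^2$, which proves (b).

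### E. Optimal Cost

Consider either protocol. Let $m_n=\mathsf E[x^2\mathbf 1\{|x|>\rho\}]$ at the start of frame $n$.

If a frame starts with $|x|>\rho$, property (b) bounds the second moment at the next frame start by $\zeta x^2+1\le(\zeta+\rho^{-2})x^2$. If it starts with $|x|\le\rho$, property (a) and the Gaussian tail show that the next frame starts outside $[-\rho,\rho]$ with negligible probability. By the fourth-moment bound and Cauchy–Schwarz,

$$
m_{n+1}\le(\zeta+\rho^{-2})m_n+\varepsilon_L,
$$

where $\varepsilon_L$ is negligible. Since $m_0<\infty$, the quantity $\limsup_nm_n$ is negligible. Property (c) then gives $\limsup_t\mathsf E[v^2(t)]\le2V^2\le\Gamma$ for large $L$. The power constraint holds.

For a slot $t$ in frame $n$, properties (a) and (b) and the bound (15) give

$$
\mathsf E[e^2(t)]\le(1+o(1))\frac{A^2\nu}{k^2L^2}\,\mathsf E[\psi(x(t))]+O(m_n)+\varepsilon_L', \tag{18}
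$$

with $\varepsilon_L'$ negligible. Using $\psi\le4\rho^4$ in (18), we first get $\limsup_t\mathsf E|e(t)|=O(\rho^2/L)$. Since $x(t)=e(t-1)+w(t-1)$, the bounds (16) then yield

$$
\limsup_{t\to\infty}\mathsf E[\psi(x(t))]\le\mathsf E[\psi(w)]+O(\rho^8/L)\le6\sqrt3\,\pi+o(1).
$$

Substitute this into (18) and use $\mathsf E[x^2(t+1)]=1+\mathsf E[e^2(t)]$. The cost is at most $1+(1+o(1))A^2\kappa/L^2$, which matches (13). Restoring the units, we have proved the following theorem.

**Theorem 1.** *Let $M=1$. Fix $|A|>1$, $\sigma_w>0$, and a law of $H/\sigma_h$ satisfying Assumption 1. As $\Gamma\to\infty$, the optimum over all causal policies is*

$$
J^\star_{\rm ave}=\sigma_w^2+(1+o(1))\,\frac{24\sqrt3\,\pi\,\nu A^2\sigma_w^2}{k^2\ln^2\Gamma},
$$

*where $k=1$ without CSI and $k=2$ with partial CSI. The two-slot protocol attains this expression. If $k=2$ and $\eta A^2<1$, so does the memoryless protocol.*

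**Remark 2.** The cost floor in (1), the limit on $|A|$, and the need for sign information all come from the restriction to linear maps. At high SNR, knowing the sign is worth as much as squaring the SNR. The header is sent in a negligible fraction of frames.

**Remark 3.** The rate–cost bound [3], [10] reads $J_{\rm ave}\ge\sigma_w^2/(1-A^2e^{-2C})$, where $C$ is the channel capacity. Log-uniform inputs, as in [11], give $C\ge\ln(kL)-h(\ln|H|)-o(1)$, where $h$ is differential entropy. That bound thus yields at most $e^{2h(\ln|H|)}$ in place of $6\sqrt3\,\pi\nu$. For Gaussian fading, these constants are about $15.2$ and $40.3$.

## V. Multi-Plant Case: Optimal Design

Consider any feasible policy for $M$ plants, and fix $i$. In Section IV-B, add to $\mathcal G$ the other plants' initial states, their disturbances and noises up to time $t-1$, and their gains up to time $t$. These variables are independent of $(w_i(t-1),H_i(t),z_i(t),w_i(t))$. The other plants' states at time $t$ are then $\mathcal G$-measurable, so the argument is unchanged.

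Link $i$ uses average power at most $\mathsf P_0$. Hence (13) holds for plant $i$ with $\Gamma=\Gamma_i$. Because (13) bounds a lower limit, these inequalities can be summed over $i$.

For achievability, give each link the power $\mathsf P_0/M$ and run the single-plant protocols separately. Since $\ln(\Gamma_i/M)\sim\ln\Gamma_i$, the two bounds agree. This proves our main result.

**Theorem 2.** *Fix $M$, the poles $|A_i|>1$, the disturbance variances, and laws of $H_i/\sigma_{h,i}$ satisfying Assumption 1. As $\min_i\Gamma_i\to\infty$, with no restriction on the ratios $\Gamma_i/\Gamma_j$, the optimal value of (P) is*

$$
J^\star_{\rm ave}=\sum_{i=1}^M\sigma_{w,i}^2+(1+o(1))\,\frac{24\sqrt3\,\pi}{k^2}\sum_{i=1}^M\frac{\nu_iA_i^2\sigma_{w,i}^2}{\ln^2\Gamma_i},
$$

*where $k=1$ without CSI and $k=2$ with partial CSI. For Gaussian fading, $24\sqrt3\,\pi\nu_i=3\sqrt3\,\pi^3$.*

*An equal power split with the two-slot protocol attains this expression. With partial CSI, the memoryless protocol may be used instead for every plant with $\eta_iA_i^2<1$.*

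**Remark 4.** The allocations in [1] are described there as being of channel-inversion type. For problem (P), favoring weak links gives no gain in the leading term, and full inversion can lose a factor $M$. Indeed, powers proportional to $\sigma_{h,i}^{-2}$ give every link a received SNR between $\min_i\Gamma_i/M$ and $\min_i\Gamma_i$. Take identical plants and normalized fading laws, with $\ln\Gamma_1=o(\ln\Gamma_i)$ for $i>1$. The best excess cost under that allocation is then asymptotically $M$ times the optimum.

## VI. Numerical Results

The table evaluates (1) and Theorem 1 for Gaussian fading, with $\sigma_w^2=1$. The last two columns give the constant $c_A$ in $J^\star_{\rm ave}=1+(c_A+o(1))/\ln^2\Gamma$. The entries come from the formulas, not from simulation.

| $A$ | Linear cost floor, partial CSI | Linear cost, no CSI | $c_A$, partial CSI | $c_A$, no CSI |
|---|---|---|---|---|
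| 1.2 | 2.10 | $\infty$ | 58.0 | 232.0 |
| 1.5 | 5.48 | $\infty$ | 90.6 | 362.5 |
| 2.0 | $\infty$ | $\infty$ | 161.1 | 644.5 |

For the value $A=1.5$ used in [1], the linear cost stays above $5.48$, while the optimal cost tends to $1$. The convergence is logarithmic. Our protocol parameters were chosen to simplify the proof, and we make no claim about their performance at moderate SNR.

## VII. Concluding Remarks

For scalar plants with Gaussian disturbances and fading that satisfies Assumption 1, we have determined the optimal high-SNR excess cost over all causal policies, including its constant. Companded analog transmission with a simple overflow rule attains it. Longer codes, feedback links and coordination between plants at the controller cannot improve the leading term.

The optimum at a fixed SNR remains open. So does the next term of the expansion, which would distinguish power splits that differ by constant factors. Vector plants would require a multidimensional counterpart of Proposition 1.

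## References

[1] W. Liu, P. Popovski, Y. Li, and B. Vucetic, "Wireless networked control systems with coding-free data transmission for Industrial IoT," arXiv:1907.13297, 2019.

[2] R. Bansal and T. Başar, "Simultaneous design of measurement and control strategies for stochastic systems with feedback," *Automatica*, vol. 25, 1989.

[3] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] L. Xu, L. Xie, and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," arXiv:1509.04784, 2015.

[5] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[6] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," arXiv:1612.03239, 2016.

[7] A. Khina, E. R. Gårding, G. M. Pettersson, V. Kostina, and B. Hassibi, "Control over Gaussian channels with and without source-channel separation," *IEEE Trans. Autom. Control*, vol. 64, 2019.

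[8] B. Han, V. Kostina, B. Hassibi, and O. Sabag, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

[9] S. Jin, J. Li, S. Hara, and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[11] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[12] W. R. Bennett, "Spectra of quantized signals," *Bell Syst. Tech. J.*, vol. 27, 1948.

[13] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, 1951.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

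[15] E. Akyol, K. B. Viswanatha, K. Rose, and T. A. Ramstad, "On zero-delay source-channel coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] W. H. Kruskal, "Ordinal measures of association," *J. Amer. Statist. Assoc.*, vol. 53, 1958.

[17] T. Kowalczyk, E. Pleszczyńska, and F. Ruland, Eds., *Grade Models and Methods for Data Analysis*. Springer, 2004.

[18] B. F. Schriever, "Scaling of order dependent categorical variables with correspondence analysis," *Int. Statist. Rev.*, vol. 51, 1983.

[19] A. A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions," *Adv. Math.*, vol. 397, 2022.
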